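# The Price of Predicting Dynamic Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic difficulty adjustment, a master repeatedly picks a setting from a partially ordered set and learns only whether it was too easy, just right, or too difficult. We ask how many more mistakes it must make than the best static setting. The contributions of this paper are $(i)$ an answer for every finite partial order, tight up to a doubly logarithmic factor, in terms of the number of unions of $k$ antichains, $(ii)$ an efficient randomised algorithm that attains the upper bound and also follows a changing player, $(iii)$ a lower bound for all algorithms on each individual order, and $(iv)$ rates that are tight up to constants for bounded width, bounded height, and grids of fixed dimension.

## 1 Introduction

A game that adapts to its player should do almost as well as one whose difficulty was set perfectly in advance. Missura and Gärtner [12] made this an online learning problem on a partial order with $K$ settings and width $\omega$. If the best static setting makes $M$ mistakes, their algorithm POSM makes $O(\omega(M+\ln K))$. The coefficient of $M$ in their bound is at least $2\omega$ for every learning rate. Bandit algorithms bring this coefficient down to one, but they ignore the order and pay polynomially in $K$. This leaves open how much the order is worth.

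We show that this is decided by a count. Let $H_k$ be the logarithm of the number of subsets that are unions of $k$ antichains. The smallest achievable expected excess over the best static setting, $R(M)$, satisfies

$$
c\,\min_{k\ge1}\Big\{\frac Mk+kH_k\Big\}\;\le\;R(M)\;\le\;C\,\min_{k\ge1}\Big\{\frac Mk+L\,kH_k\Big\}. \tag{1}
$$

Here $c,C>0$ are universal constants. The factor $L$ is $O(\ln\ln K)$, and it is constant when the width or the height is bounded. Size, width and path covers cannot replace the count: two orders can agree in all of these and have polynomially different regret.

We fix the model (in Section 2), discuss earlier work (in Section 3), describe the algorithm (in Section 4), and prove both bounds (in Section 5). The bounds also cover comparators that change over time. We then evaluate them on chains, grids, and the separating pair of orders (in Section 6).

## 2 Formalisation

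We use the game of [12]. Let $(\mathcal K,\prec)$ be a known partial order on $K\ge2$ settings, where $x\prec y$ means that $y$ is more difficult. In each turn,

1. the *player* secretly labels every setting 'too easy', 'just right', or 'too difficult',
2. the *master* proposes a setting, possibly at random, and
3. the *master* sees the label of that setting.

The too easy settings must be closed downwards and the too difficult ones upwards. A proposal that is not just right is a mistake, and $m$ is the number of mistakes of the master.

A *comparator* is a sequence of settings $u_1,u_2,\dots$. For integers $M,S\ge0$, consider all finite sequences of labellings on which the best comparator with at most $S$ changes makes $M^*\le M$ mistakes. The *minimax regret* $R(M,S)$ is the infimum over masters of the supremum of $\mathbb E[m]-M^*$ over these sequences. We write $R(M)=R(M,0)$.

The width $\omega$ and the height $h$ are the largest sizes of an antichain and of a chain. The *layers* of a subset are obtained by repeatedly removing its minimal elements. A *$k$-family* is a subset with at most $k$ layers or, equivalently, a union of $k$ possibly empty antichains. Let $d_k$ be the largest size of a $k$-family, and put

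$$
H_k=\ln|\{k\text{-families}\}|,\qquad L=1+\ln\big(1+\min\{\omega,\log_2h\}\big).
$$

Note that $H_k\ge d_k\ln2$ and $H_k\ge H_1>1$. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both in nats. The values of the universal constants $c,C$ may change between statements.

## 3 Related Work

Linial and Saks [10, 11] showed that deterministic search in a fixed, noiseless labelling takes $\Theta(H_1)$ queries. Up to the factor $L$, (1) extends this to labellings that change arbitrarily. The numbers $d_k$ were studied by Greene and Kleitman [6], and they can be computed in polynomial time [5].

On an antichain the game is a bandit problem, for which Zhang [14] obtains regret $O(\sqrt{KM}+K)$. On a chain, the exponent $2/3$ is familiar from posted pricing [8]. For sums of two monotone losses over $T$ rounds, Zuo [16] proves the lower bound $\Omega(\min\{\sqrt{KT},T^{2/3}\})$. Okoroafor et al. [13] show that estimating an adversarial distribution function on a chain takes $\Theta(\varepsilon^{-3}\ln K)$ threshold queries. Their algorithm queries quantiles of exponential weights, and our transport is a replacement for those quantiles on general orders.

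For feedback graphs, there are regret bounds in terms of the independence number [4, 15]. For disjoint cliques, the tight bound of Chen, He and Zhang [3] can be read as a count of independent sets. These results do not apply here, because what is revealed depends on the answer. In particular, 'just right' need not reveal the loss of any other setting.

We borrow several tools. Heavy settings are updated as in INF [2]. Very light settings are frozen as in [1], which gives a floor on the weights of the kind used for tracking [7]. The sampling rule and the estimator are optimised together, in the spirit of [9]. Proposition 1.3 is an entropy version of the random greedy construction of independent sets, and Proposition 2.2 is in the style of Shearer's lemma. The hard instances flatten the expected loss as in [8].

## 4 Algorithm

A *profile* is a continuous nonincreasing function $g:(0,1]\to[1,\infty)$ such that $g(1)=1$ and $\sqrt s\,g(s)$ is nondecreasing. We extend it by $g(s)=\sqrt s$ for $s>1$ and put $\varphi(s)=s\,g(s)$. The algorithm takes an integer $k\ge1$, a profile $g$, and a scale $D>0$. Its learning rate is $\eta=1/(32kD)$.

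Each setting $x$ has a weight $w_x>0$ and a baseline $b_x\in(0,1]$. It is

- *active* if $w_x\ge b_x/(8k)$,
- *pinned* if $b_x=1$, and
- *light* if $w_x<1$ and $b_x<1$.

Put $r_x(s)=g(\max\{s,b_x\})$ and $r_x=r_x(w_x)$. The *handicap* of $x$ is

$$
\tau_x=\frac1\eta\int_{w_x}^\infty\frac{ds}{s\,r_x(s)} .
$$

For a fixed baseline, $w_x\mapsto\tau_x$ is a decreasing bijection of $(0,\infty)$, so either value determines the other. We write $W=\sum_xw_x$.

A *transport* assigns $\gamma(x,y)\ge0$ to the pairs of active settings $x\preceq y$, and zero to all other pairs, subject to

$$
\mathrm{out}(x):=\sum_y\gamma(x,y)\le w_x,\qquad \mathrm{in}(y):=\sum_x\gamma(x,y)\le w_y,\qquad \gamma(x,y)\le\kappa(x,y).
$$

The capacity is $\kappa(x,y)=w_xw_y/\max\{r_x,r_y\}$ for $x\prec y$. It is $\kappa(x,x)=\infty$ if $x$ is not light, and zero in all remaining cases. The *deficit* $\Delta$ is the total active weight minus $\sum_{x,y}\gamma(x,y)$. Minimising the deficit is a maximum flow problem.

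A vector $\sigma\in[0,1]^{\mathcal K}$ is *sparse* if its support can be listed so that, for each listed $x$, the values $\sigma_y$ of the earlier settings $y$ comparable with $x$ sum to at most 1. Setting coordinates to zero preserves sparsity. The *load* of $\sigma$ is $\sum_{x:\sigma_x>0}\varphi(\sigma_x)$.

---

**Algorithm 1** TRANSPORT MASTER

---

**Require:** the order $(\mathcal K,\prec)$ and parameters $k,g,D$

Initially let $w_x=D/K$ and $b_x=\min\{1,D/K\}$ for all $x$. In each turn:

1. Compute a transport of minimum deficit $\Delta$.
2. If $\Delta>D/(16k)$:
   - Find the sparse vector $\sigma$ of Proposition 1.1.
   - HALT if the vectors found so far, in all turns, have total load above $D/16$.
   - Otherwise CALIBRATE: wherever $\sigma_x>0$, set both $w_x$ and $b_x$ to $\min\{1,4\sigma_x\}$. Return to step 1.
3. Let $q_y=\min\{\mathrm{in}(y),\mathrm{out}(y)\}$ if this is at least $w_y/2$, and $q_y=0$ otherwise. Let $Q=\sum_yq_y$.
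4. PREDICT $y$ with probability $q_y/Q$ and OBSERVE its label.
5. For all $x$ let
$$
z_x=\begin{cases}Q\,\gamma(x,y)/(w_x\,\mathrm{in}(y))&\text{if $y$ is too easy,}\\ Q\,\gamma(y,x)/(w_x\,\mathrm{out}(y))&\text{if $y$ is too difficult,}\\0&\text{if $y$ is just right.}\end{cases}
$$
6. Replace every $\tau_x$ by $\tau_x+z_x-\lambda$, where $\lambda\ge0$ is the unique value that leaves $W$ unchanged.

---

The transport passes the blame for a mistake to settings that would have made the same mistake. Its capacities keep every update small. If no good transport exists, much of the weight lies on nearly incomparable settings. This certifies that there are many antichains, so it can happen only a few times. Calibration raises the weights of these settings and caps their rates.

## 5 Theory

### 5.1 Upper Bound

**Theorem 1.** *For every $k\ge1$ there is a randomised master with the following guarantee against any player, including one who reacts to past proposals. If a comparator $u$, fixed in advance, changes $S$ times and makes $M_u$ mistakes, then*

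$$
\mathbb E[m]\le\Big(1+\frac2k\Big)\mathbb E[M_u]+Ck\Big((S+1)LH_k+S\,d_k\ln k\Big).
$$

*The master need not know $M_u$, $S$ or $H_k$. Each turn takes a number of real operations polynomial in $K$ and $k$, plus the solution of one monotone equation for $\lambda$.*

We first analyse Algorithm 1 with arbitrary parameters. All statements refer to the time before it halts.

**Proposition 1.1.** *If the minimum deficit is $\Delta>0$, one can find in polynomial time a sparse vector $\sigma$ of load at least $\Delta$. Its support consists of light settings, and on the support $\sigma_x=\max\{w_x,b_x\}$.*

*Proof.* Let $W_a$ be the total active weight. By the max-flow min-cut theorem, there are sets $X,Y$ of active settings such that the maximum flow equals

$$
(W_a-w(X))+(W_a-w(Y))+\kappa(X\times Y).
$$

For $Z=X\cap Y$ this gives $\Delta\le w(Z)-\kappa(Z\times Z)$. In particular, all settings in $Z$ are light. For $v\in[0,1]^Z$ define

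$$
F(v)=\sum_{x\in Z}r_xv_x-\sum_{x,y\in Z,\;x\prec y}\min\{r_x,r_y\}\,v_xv_y .
$$

At $v_x=w_x/r_x$ we have $F(v)=w(Z)-\kappa(Z\times Z)\ge\Delta$. The function $F$ is affine in each coordinate, and $0\le v_x\le\max\{w_x,b_x\}$. We can therefore move the coordinates, one at a time, to $0$ or to $\max\{w_x,b_x\}$ without decreasing $F$. Afterwards, as long as setting one coordinate to zero increases $F$, we do so. Call the result $\sigma$.

Every $x$ in the support now satisfies $r_x\ge\sum_y\min\{r_x,r_y\}\sigma_y$, where $y$ ranges over the other settings comparable with $x$. Listing the support by nonincreasing $r_x$ shows that $\sigma$ is sparse. On the support $r_x=g(\sigma_x)$, so the load is $\sum_xr_x\sigma_x\ge F(\sigma)\ge\Delta$. $\square$

**Observation 1.1.** *There are fewer than $k$ calibrations. At all times $D\le W\le2D$ and $\sum_xb_x\le2D$. In step 3, $(1-\frac1{2k})W\le Q\le W$.*

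*Proof.* Each calibration has load above $D/(16k)$, and their total load is at most $D/16$. A calibration raises $w_x$ and $b_x$, each by at most $4\sigma_x\le4\varphi(\sigma_x)$. This proves the first two sentences.

The inactive weight is at most $2D/(8k)$. An active $y$ satisfies

$$
0\le w_y-q_y\le2(w_y-\mathrm{in}(y))+2(w_y-\mathrm{out}(y)).
$$

Hence $0\le W-Q\le D/(4k)+4\Delta\le D/(2k)$. $\square$

**Observation 1.2.** *Given the past and the current labelling, $\mathbb E[z_x]\le\mathbf 1\{x\text{ is not just right}\}$. After a mistake,*

$$
\sum_xw_xz_x=Q,\qquad \sum_xw_xr_xz_x^2\le2Q^2+Q\sum_{x\text{ pinned}}z_x,\qquad \eta r_xz_x\le\tfrac12\ \text{ for all }x. \tag{2}
$$

*Proof.* As $q_y\le\mathrm{in}(y)$, the too easy proposals contribute at most $\sum_{y\text{ too easy}}\gamma(x,y)/w_x$ to $\mathbb E[z_x]$. This is at most 1, and it vanishes unless $x$ is too easy. The too difficult proposals are symmetric.

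The identity in (2) follows from step 5, and it implies $w_xz_x\le Q$. Let $y$ be the proposal. For $x\ne y$, the capacities and $q_y\ge w_y/2$ give $r_xz_x\le2Q$. If $w_y\ge1$, then $r_yz_y\le Q/\sqrt{w_y}\le Q$. If $y$ is light, then $z_y=0$. In the remaining case $y$ is pinned, $r_y=1$ and $w_y\ge1/(8k)$. Then $w_yr_yz_y^2\le Qz_y$ and $r_yz_y\le8kQ$. Both inequalities follow, since $Q\le2D$. $\square$

The next proposition holds for every outcome of the random draws. We write $z_{t,x}$ and $\lambda_t$ for the values in turn $t$, and put

$$
J=2+\int_{\min\{1,D/K\}}^1\frac{ds}{\varphi(s)} .
$$

**Proposition 1.2.** *For every comparator $u$ with $S$ changes,*

$$
m\le\Big(1+\frac2k\Big)\sum_tz_{t,u_t}+224\,kD\big((S+1)J+S\ln(16k)\big).
$$

*Proof.* Let $\Lambda=\sum_t\lambda_t$. We bound $\Lambda$ in terms of the comparator, and then $m$ in terms of $\Lambda$.

Let $\tilde w_x$ be the weight at handicap $\tau_x+z_x$. We have $dw_x/d\tau_x=-\eta w_xr_x(w_x)$, and $s\,r_x(s)$ is increasing in $s$. Hence

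$$
\tilde w_x\ge w_x(1-\eta r_xz_x)\ge w_x/2. \tag{3}
$$

Only active settings receive $z_x>0$, and $\lambda\ge0$. Thus $w_x\ge b_x/(16k)$ at all times. Baselines never decrease, and $\int_1^\infty ds/\varphi(s)=2$. Every handicap is therefore at most $J/\eta$ initially and at most $(J+\ln(16k))/\eta$ at all times.

Calibration does not increase a handicap, since it raises the weight and leaves the integrand above the new weight unchanged. Handicaps are also positive. So, over any period in which the comparator equals $x$, the sum of $\lambda_t-z_{t,x}$ is at most the handicap of $x$ at the start of the period. This gives

$$
\Lambda\le\sum_tz_{t,u_t}+\frac{(S+1)J+S\ln(16k)}\eta . \tag{4}
$$

Now consider the potential

$$
\Phi=\frac1\eta\sum_x\int_0^{w_x}\frac{ds}{r_x(s)} .
$$

It satisfies $0\le\Phi\le W/\eta$ and $\partial\Phi/\partial\tau_x=-w_x$. Adding $z$ to the handicaps lowers $\Phi$ by at least $\sum_x\tilde w_xz_x$. Subtracting $\lambda$ raises it by at most $\lambda W$. By (2) and (3), a mistake changes $\Phi/W$ by at most

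$$
\lambda-\frac QW(1-2\eta Q)+\eta\sum_{x\text{ pinned}}z_x\;\le\;\lambda-\Big(1-\frac5{8k}\Big)+\eta\sum_{x\text{ pinned}}z_x .
$$

A correct proposal changes nothing. A calibration does not lower $W$ and raises $\Phi$ by at most $4\sum_x\sigma_x/\eta$. All calibrations together thus raise $\Phi/W$ by at most $1/(4\eta)$. Summing over time,

$$
\Big(1-\frac5{8k}\Big)m\le\Lambda+\frac2\eta+\eta\sum_t\sum_{x\text{ pinned at }t}z_{t,x}. \tag{5}
$$

A pinned setting is never calibrated again, and its handicap stays between $0$ and $(2+\ln(16k))/\eta$. While it is pinned, its values $z_{t,x}$ therefore sum to at most $\Lambda+(2+\ln(16k))/\eta$. At most $2D$ settings are ever pinned. So the last term of (5) is at most

$$
\frac\Lambda{16k}+2D(2+\ln(16k))\le\frac\Lambda{16k}+\frac1\eta .
$$

Since $(1+\frac1{16k})/(1-\frac5{8k})\le1+\frac2k$, we obtain $m\le(1+\frac2k)\Lambda+8/\eta$. Inserting (4) and using $J\ge2$ finishes the proof. $\square$

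It remains to keep the algorithm from halting. Call $(g,D)$ *valid* if any $k$ sparse vectors with disjoint supports have total load at most $D/32$.

**Observation 1.3.** *With valid parameters, Algorithm 1 never halts.*

*Proof.* Suppose it halts. By Observation 1.1 it has found at most $k$ vectors, including the last one. A setting that appears with value $\sigma_x$ can reappear only if $4\sigma_x<1$, and then with value at least $4\sigma_x$. As $\varphi(s)/\sqrt s$ is nondecreasing, its contribution to the load at least doubles with each appearance. Its contributions thus sum to at most twice the last one.

Keep each setting only in the last vector containing it. This leaves at most $k$ sparse vectors with disjoint supports and at least half the total load. The total load was therefore at most $D/16$, a contradiction. $\square$

The number of $k$-families enters through the next proposition.

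**Proposition 1.3.** *Let $\sigma$ be the sum of $k$ sparse vectors with disjoint supports. There is a random $k$-family $A$ within the support of $\sigma$ such that*

$$
\Pr[x\in A]\ge\frac{\sigma_x}4\quad\text{for all }x,\qquad \mathrm{Ent}(A)\ge\sum_{x:\sigma_x>0}\Pr[x\in A]\ln\frac2{\sigma_x}.
$$

*In particular, $\sum_x\sigma_x\le4d_k$ and $\sum_x\sigma_x\ln(1/\sigma_x)\le4H_k$.*

*Proof.* Go through each support in its listed order. Call $x$ free if no setting chosen earlier from the same support is comparable with it. If $x$ is free, choose it with probability $\sigma_x/2$. Each support yields an antichain, so the chosen set $A$ is a $k$-family.

By sparsity and the union bound, $x$ is free with probability at least $1/2$. By the chain rule, $x$ contributes at least $\Pr[x\text{ free}]\cdot\frac{\sigma_x}2\ln\frac2{\sigma_x}$ to the entropy. The last claim follows from $|A|\le d_k$ and $\mathrm{Ent}(A)\le H_k$. $\square$

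*Proof (of Theorem 1).* Let $D=256d_k$ and $g_U(s)=1+\ln(1/s)/U$, which is a profile for $U\ge2$. Run Algorithm 1 with $U=2$. Whenever it halts, double $U$ and restart.

By Proposition 1.3, any $k$ disjointly supported sparse vectors have total load at most $4d_k+4H_k/U$. So $(g_U,D)$ is valid once $U\ge H_k/d_k$. Let $U^*$ be the smallest power of two that is at least $\max\{2,H_k/d_k\}$. Then $U$ never exceeds $U^*$, and $d_kU^*\le3H_k$.

Put $a=\ln(K/d_k)$. We claim that

$$
a/U^*\le d_ka/H_k\le\min\{\omega,\log_2h\}.
$$

If $k\ge h$, then $a=0$. Otherwise the $k$ largest layers of $\mathcal K$ give $d_k\ge kK/h$, so $a\le\ln(h/k)$. The bound $\log_2h$ now follows from $H_k\ge d_k\ln2$. The bound $\omega$ follows from $d_k\le k\omega$ and $H_k\ge\ln\binom hk\ge k\ln(h/k)$.

For the run with $U=2^{-j}U^*$, integration gives

$$
J\le2+U\ln(1+a/U)\le2^{-j}U^*(L+j\ln2).
$$

The values $DJ$ of all runs therefore sum to $O(LH_k)$. Add the bounds of Proposition 1.2 over the runs, noting that each change of $u$ falls within at most one run. Taking expectations with Observation 1.2 proves the inequality. The running time follows from Proposition 1.1, Observation 1.1, and the polynomial-time computability of $d_k$. $\square$

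### 5.2 Lower Bound

**Theorem 2.** *For every finite partial order with $K\ge2$ and all integers $M,S\ge0$,*

$$
R(M,S)\ge c\,\min_{k\ge1}\Big\{\frac Mk+(S+1)\,kH_k\Big\}.
$$

We hide a random $k$-family in the feedback and make one of its elements slightly better than every other setting. To find that element, the master has to learn a constant fraction of the family. First we need many families that look almost alike in each single answer.

For an order-preserving map $f:\mathcal K\to\{1,\dots,k\}$, let $\mathcal A_f$ be the collection of sets that meet every level $f^{-1}(i)$ in an antichain.

**Proposition 2.1.** *Some $f$ has $\ln|\mathcal A_f|\ge H_k/5$.*

*Proof.* Let $B=\max_f\ln|\mathcal A_f|$. For a $k$-family $Y$ with layers $Y_1,\dots,Y_k$, let $f_Y(x)$ be the largest $i$ such that $x\succeq y$ for some $y\in Y_i$, or 1 if there is no such $i$. This map is order-preserving and equals $i$ on $Y_i$. All subsets of $Y$ lie in $\mathcal A_{f_Y}$, so $B\ge d_k\ln2$.

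Given a $2k$-family $X$, let $Y$ be the union of its odd layers. These are exactly the layers of $Y$, and $f_Y=i$ on layer $2i$ of $X$. Hence $X\setminus Y\in\mathcal A_{f_Y}$, which shows $H_{2k}\le H_k+B$.

The union of two $k$-families is a $2k$-family with at most $2d_k$ elements, and it arises from at most $3^{2d_k}$ ordered pairs. So $2H_k\le H_{2k}+2d_k\ln3$. Together, $H_k\le B+2d_k\ln3\le5B$. $\square$

**Proposition 2.2.** *Let $A$ be uniform on a collection $\mathcal A$ of subsets of $\mathcal K$. Let $Y$ be a random set with $|Y|\le n$, where $n\ge1$. If $\Pr[a\in Y\mid A]\ge1/2$ whenever $a\in A$, then*

$$
\ln|\mathcal A|\le2I(A;Y)+6n .
$$

*Proof.* The assumption implies $|A|\le2n$. List $A$ as $a_1,a_2,\dots$ according to a fixed enumeration of $\mathcal K$. Let $c_j(A)$ be minus the logarithm of the conditional probability of $a_j$ given $|A|$ and $a_1,\dots,a_{j-1}$. Then $\mathbb E\sum_jc_j(A)\le\mathrm{Ent}(A)$.

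Given $Y$, guess $A$ as follows. Guess the string $(\mathbf 1\{a_j\in Y\})_{j\le|A|}$ uniformly among the fewer than $2^{2n+1}$ binary strings of length at most $2n$. Guess $A\cap Y$ uniformly among the subsets of $Y$. Then fill the missing positions from left to right, using the conditional laws above. The guess equals $A$ with probability at least

$$
2^{-3n-1}\exp\Big(-\sum_{j:\,a_j\notin Y}c_j(A)\Big).
$$

Entropy is at most cross-entropy, and given $A$ each $a_j$ is missing with probability at most $1/2$. So $\mathrm{Ent}(A\mid Y)\le(3n+1)\ln2+\mathrm{Ent}(A)/2$. Rearranging gives $\mathrm{Ent}(A)\le2I(A;Y)+(6n+2)\ln2$, which implies the claim. $\square$

**Observation 2.1.** *Every master has expected regret at least $\sqrt{T/12}$ on some sequence of $T$ labellings. Also, $R(0)\ge1/2$.*

*Proof.* Fix a linear extension. In each turn, toss a fair coin to make its first or its second element just right. Earlier elements are too easy and later ones too difficult. The master expects at least $T/2$ mistakes. The better of the two elements makes $(T-|\Xi|)/2$ mistakes, where $\Xi$ is a sum of $T$ random signs. Hölder's inequality with $\mathbb E\,\Xi^2=T$ and $\mathbb E\,\Xi^4\le3T^2$ gives $\mathbb E|\Xi|\ge\sqrt{T/3}$. For the second claim take $T=1$. $\square$

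**Proposition 2.3.** *For all $k,T\ge1$, every master has expected regret at least $c\min\{T/k,\sqrt{TH_k}\}$ against the best static setting on some sequence of $T$ labellings.*

*Proof.* Take $f$ from Proposition 2.1, and put

$$
B=\ln|\mathcal A_f|,\qquad \varepsilon=\min\Big\{\frac1{8k},\sqrt{\frac B{800T}}\Big\}.
$$

It suffices to force regret $\varepsilon T/8$. If $\varepsilon^2T<1/32$, Observation 2.1 does so. Assume that $\varepsilon^2T\ge1/32$.

For $A\in\mathcal A_f$ define

$$
f_A(x)=f(x)+\mathbf 1\{x\succeq a\text{ for some }a\in A\text{ with }f(a)=f(x)\}.
$$

This map is order-preserving. It stays so if its value at one $a\in A$ is lowered by 1, because $a$ is minimal among the raised elements of its level.

The player $P_{A,a}$ draws a fresh uniform $\xi\in[0,1]$ in each turn. It labels $x$

- too difficult if $\xi<\frac14+\varepsilon\,(f_A(x)-\mathbf 1\{x=a\})$,
- too easy if $\xi>\frac12+\varepsilon f_A(x)$, and
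- just right otherwise.

The player $P_A$ is the same without the term $\mathbf 1\{x=a\}$. All these labellings respect the order. Under $P_{A,a}$, the setting $a$ is just right with probability $\frac14+\varepsilon$, and every other setting with probability $\frac14$.

As $\varepsilon(k+1)\le\frac14$, every answer has probability at least $\frac14$. Moving probability $\varepsilon$ from one answer to another thus gives $\chi^2$-divergence, and hence Kullback–Leibler divergence, at most $8\varepsilon^2$. This bounds the divergence per answer between $P_A$ and $P_\emptyset$. It also bounds that between $P_A$ and $P_{A,a}$, whose answers differ only at $a$.

Suppose that a master has regret at most $\varepsilon T/8$ on all sequences. Let $N_x$ count its proposals of $x$, and let $\nu=1/(64\varepsilon^2)\le T/2$. Under $P_{A,a}$ we have $\varepsilon\,\mathbb E[T-N_a]\le\varepsilon T/8$. By Markov's inequality, $N_a\ge\nu$ with probability at least $3/4$.

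This event is decided after at most $\nu$ answers at $a$. By the chain rule for divergence and Pinsker's inequality, its probabilities under $P_{A,a}$ and $P_A$ differ by at most $\sqrt{8\varepsilon^2\nu/2}=1/4$.

Now draw $A$ uniformly from $\mathcal A_f$, let the master face $P_A$, and put $Y=\{x:N_x\ge\nu\}$. Proposition 2.2 applies with $n=T/\nu=64\varepsilon^2T$. Moreover, $I(A;Y)$ is at most the average divergence of the transcript under $P_A$ from the transcript under $P_\emptyset$, which is at most $8\varepsilon^2T$. Hence $B\le400\,\varepsilon^2T\le B/2$, a contradiction. $\square$

**Observation 2.2.** $R(0)\ge H_1/32$.

*Proof.* Let $T=\lfloor2R(0)\rfloor+1$. By Observation 2.1, $T\le4R(0)$. Take a master that expects at most $T/2$ mistakes whenever some setting is always just right.

For an antichain $A$, label the upward closure of $A$ too difficult and the rest too easy, in all $T$ turns. Changing the label of one $a\in A$ to just right gives another admissible labelling, on which the master proposes $a$ with probability at least $1/2$. The two labellings give the same answers until $a$ is proposed, so this also holds for the unchanged one.

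Let $A$ be a uniform antichain and $Y$ the set of proposals under the unchanged labelling. The answers are binary, so $I(A;Y)\le T\ln2$. Proposition 2.2 with $n=T$ gives $H_1\le8T$. $\square$

*Proof (of Theorem 2).* Put $V(M)=\min_k\{M/k+kH_k\}$. If $M\le H_1$, then $V(M)\le2H_1\le64R(0)\le64R(M)$.

Otherwise let $k$ be largest with $k^2H_k\le M$, so that $V(M)\le2M/k$. Apply Proposition 2.3 with $k+1$ and $T=M$. No setting makes more than $M$ mistakes in $M$ turns, and $\sqrt{MH_{k+1}}>M/(k+1)$. Hence $R(M)\ge cM/(k+1)\ge cV(M)/4$.

For general $S$, concatenate $S+1$ blocks, each with mistake budget $\lfloor M/(S+1)\rfloor$. Once the earlier blocks are fixed, the master's behaviour on the next block is again that of a randomised master. We can therefore choose the blocks in turn so that each forces regret at least $cV(\lfloor M/(S+1)\rfloor)$. Finally, $V(x)\le V(\lfloor x\rfloor)+1\le2V(\lfloor x\rfloor)$, and $(S+1)V(M/(S+1))$ is the minimum in the theorem. $\square$

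With $S=0$, Theorems 1 and 2 give (1).

## 6 Examples

### 6.1 Chains and Antichains

For bounded width or height, $L$ is constant and (1) is tight up to constants. On an antichain $H_k=K\ln2$, and we recover the bandit rate $\Theta(K+\sqrt{KM})$. On a chain $H_k=\Theta(k\ln(eK/k))$ for $k\le K$, and $H_k=K\ln 2$ beyond. Optimising over $k$ gives

$$
R(M)=\begin{cases}\Theta\big(\ln K+M^{2/3}\ln^{1/3}(eK^3/M)\big)&\text{if }1\le M\le K^3,\\ \Theta\big(\sqrt{KM}\big)&\text{if }M\ge K^3.\end{cases}
$$

### 6.2 Grids

Consider $\{1,\dots,n\}^p$ with the product order, where $n,p\ge2$. This models $p$ separate difficulty controls. Here a different profile removes the factor $L$.

Put $N=kn^{p-1}$. A $k$-family splits into $kn^{p-2}$ antichains of $n\times n$ planes. Each of these is determined by the rows and the columns that it uses. Hence, for $0<s\le1$,

$$
\sum_{k\text{-families }A}s^{|A|}\le\Big(\sum_j\binom nj^2s^j\Big)^{kn^{p-2}}\le(1+\sqrt s)^{2N}.
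$$

By Jensen's inequality, every random $k$-family satisfies $\mathrm{Ent}(A)+\mathbb E|A|\ln s\le2N\sqrt s$. Apply Proposition 1.3 to the coordinates with $\sigma_x\le s$. This gives $\mathbb E|A|\ln2\le2N\sqrt s$, and so

$$
\sum_{x:\,\sigma_x\le s}\sigma_x\le12N\sqrt s .
$$

Take $g(s)=s^{-1/4}$. Summing over dyadic ranges, the total load is at most $\sum_{j\ge0}12N\,2^{-j/2}\,2^{(j+1)/4}\le90N$. It is also at most $K=n^p$. So $D=2880\min\{k,n\}\,n^{p-1}$ is valid, and $J\le6$.

On the other hand, $h\le pn$ gives $H_k\ge d_k\ln 2\ge(\ln2)\min\{k,n\}\,n^{p-1}/p$. Proposition 1.2 and Theorem 2 now yield, with constants depending only on $p$,

$$
R(M)=\Theta\Big(n^{p-1}+\min\big\{n^{(p-1)/3}M^{2/3},\ \sqrt{n^pM}\big\}\Big).
$$

### 6.3 Equal Widths, Different Regret

For $n\ge2$, let $\mathcal K_1$ consist of $n$ mutually incomparable chains of $2^n$ settings. Let $\mathcal K_2$ consist of $2^n$ antichains of $n$ settings, each entirely below the next. The two orders have the same size, height and minimum path cover size. They even have the same $d_k=n\min\{k,2^n\}$ for every $k$.

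However, $H_k(\mathcal K_1)=\Omega(kn^2)$ for $k\le2^{n/2}$, whereas $H_k(\mathcal K_2)\le kH_1(\mathcal K_2)=O(kn)$. For $M\le2^n$, (1) gives

$$
R_{\mathcal K_1}(M)=\Omega\big(n^2+n^{2/3}M^{2/3}\big),\qquad R_{\mathcal K_2}(M)=O\big(n\ln n+(n\ln n)^{1/3}M^{2/3}\big).
$$

Any bound stated only in terms of these shared parameters is therefore off by a power of $n$ on one of the two orders.

## 7 Conclusions

The regret of dynamic difficulty adjustment is governed, on every finite partial order, by the numbers of its $k$-families. An efficient master brings the coefficient of $M$ from $2\omega$ down to $1+2/k$ at an additive cost of $O(LkH_k)$. After optimising over $k$, no master improves on the resulting regret by more than a factor $O(L)$. The same algorithm competes with changing comparators, so it can provably beat the best static setting when the player changes.

Two gaps remain. We have removed $L$ for bounded width, bounded height and grids, but we do not know whether it can always be removed. For changing comparators, Theorem 1 also contains a term $kS\,d_k\ln k$ that Theorem 2 does not match.

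## References

[1] C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In *ALT*, 2006.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[3] H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. In *ICML*, 2024.

[4] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In *NeurIPS*, 2023.

[5] A. Frank. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory, Series B*, 29, 1980.

[6] C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. *Journal of Combinatorial Theory, Series A*, 20, 1976.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[8] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

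[9] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[10] N. Linial and M. Saks. Searching ordered structures. *Journal of Algorithms*, 6, 1985.

[11] N. Linial and M. Saks. Every poset has a central element. *Journal of Combinatorial Theory, Series A*, 40, 1985.

[12] O. Missura and T. Gärtner. Predicting dynamic difficulty. In *NIPS*, 2011.

[13] P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh. Non-stochastic CDF estimation using threshold queries. In *SODA*, 2023.

[14] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[15] M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.

[16] S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.
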